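# Exactly How Much Merrier? A Sharp and Monotone Worst-Case Jury Theorem for Approval Voting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karge and Rudolph showed that approval voting finds the true one of $m$ alternatives with probability tending to 1, provided that each alternative is approved independently by the $n$ agents and that the truth leads every rival by a margin $\Delta$ in average approval probability. We determine the worst-case success probability in their model exactly whenever it is at least $1-(1-\Delta)^2/4$. In that range, no aggregation rule has less than half the worst-case error of approval voting. For fixed $m$ and $0<\Delta<1$, this error is asymptotic to $\Delta^{-1}\sqrt{2(m-1)/(\pi n)}\,(1-\Delta^2)^{n/2}$. When $m$ and $\Delta$ vary with $n$, and $\Delta$ stays bounded away from 1, we give a necessary and sufficient condition for convergence to certainty. Finally, we prove for all parameters that the worst-case success probability never decreases with $n$, which recovers the non-asymptotic part of Condorcet's theorem at the level of guarantees.

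## 1 Introduction

A designer who fuses the reports of many fallible sources rarely knows how good each source is. She may know only an average quality, and she then needs a guarantee that covers every group with that average. Jury theorems supply such guarantees. This paper asks for the best possible one. We first review the results it builds on.

**Condorcet's Theorem.** The Condorcet Jury Theorem (CJT) concerns two alternatives, one of them true.

**Theorem 1** (Condorcet 1785)**.** *Let an odd number $n$ of agents vote independently, each correctly with the same probability in $(\frac12,1)$. Then the probability of a correct majority increases with $n$ and tends to 1.*

The two conclusions are known as the non-asymptotic and the asymptotic part.

**Unequal Agents.** Still for two alternatives, Owen, Grofman, and Feld (1989) and Boland (1989) studied groups with a given average competence. Extremal questions of this kind go back to Hoeffding (1956), whose comparison theorem we also use. Berend and Paroush (1998) characterized when the asymptotic part holds. Berend and Sapir (2005) proved monotonicity for random subcommittees of odd size, assuming that every agent is better than chance.

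**Many Alternatives.** For equally competent agents, the asymptotic part extends to plurality voting (List and Goodin 2001) and to approval voting (Everaere, Konieczny, and Marquis 2010). The following result joins the two lines of work. Its assumptions, abbreviated I&R, are that each alternative is approved independently across agents, and that the average approval probability of the truth exceeds that of every rival by at least $\Delta$. The least success probability under these assumptions is denoted $P^{\mathrm{wcs}}_{m,n}$.

**Theorem 2** (Karge and Rudolph 2022)**.** *For fixed $m\ge2$ and $\Delta>0$, we have $P^{\mathrm{wcs}}_{m,n}\to1$. With $Q=2(m-1)/\varepsilon$, the error is at most $\varepsilon$ as soon as*

$$n\ge\min\{2\Delta^{-2}\ln Q,\ 1+(\Delta^{-2}-1)Q\}.$$

**Later Bounds.** Karge et al. (2024) added an opinion leader to the model; see also Karge (2026a). When the leader has no influence, their guarantee reads

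$$1-(m-1)e^{-n\Delta^2/2}.\tag{1}$$

Theorem 2 and (1) are the best earlier guarantees we know for this model. Exact error exponents have been found for two alternatives with abstention, when agents are sampled from a given population (Karge 2026b). None of these results determines $P^{\mathrm{wcs}}_{m,n}$.

**Our Contribution.** Our main theorem (Section 4) uses the I&R assumptions unchanged. For $0<\Delta<1$, it gives

(i) the exact value of $P^{\mathrm{wcs}}_{m,n}$ whenever this value is at least $1-(1-\Delta)^2/4$;

(ii) the asymptotic error for fixed $m$ and $\Delta$, including its constant, which is proportional to $\sqrt{m-1}$;

(iii) a necessary and sufficient condition for $P^{\mathrm{wcs}}_{m,n}\to1$ when $m$ and $\Delta$ vary and $\Delta$ stays bounded away from 1;

(iv) monotonicity of $P^{\mathrm{wcs}}_{m,n}$ in $n$, for all parameters.

Section 6 derives a closed-form number of agents that improves on Theorem 2 and on (1). It also shows that, in the range of (i), other aggregation rules can at best halve the worst-case error.

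## 2 Motivational Scenario

Suppose that a leak has occurred in one of 101 sections of a pipeline. Each sensor reports the sections it finds suspicious. Sensors differ in quality, some are defective, and reports about different sections may be strongly correlated. The operator knows only that the sensors judge any one section independently, and that the average margin is $\Delta=0.5$. She wants to locate the leak with probability $0.99$.

Theorem 2 asks for 80 sensors, and (1) asks for 74. Neither tells her how many of these are superfluous. Our closed-form bound shows that 49 suffice. Since $0.01\le(1-\Delta)^2/4$, our exact formula also lets her compute the smallest sufficient number.

## 3 Preliminaries

**Probability Theory.** We write $b_{n,x}(s)=\binom nsx^s(1-x)^{n-s}$, and $Y_x$ for a random variable with this binomial law. The standard normal distribution function is $\Phi$. Let

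$$\mathrm{KL}(x\|y)=x\ln\tfrac xy+(1-x)\ln\tfrac{1-x}{1-y},\qquad D(a)=\min_{0\le y\le1-a}\mathrm{KL}(y+a\|y)\quad(0\le a<1).$$

The function $D$ is the optimal lower bound in Pinsker's inequality (Fedotov, Harremoës, and Topsøe 2003), so $D(a)\ge2a^2$. It is convex because KL is jointly convex. Moreover, $a\ln\frac1{1-a}-\ln2\le D(a)\le\ln\frac1{1-a}$. Hence $D$ is an increasing bijection from $[0,1)$ to $[0,\infty)$. Convexity and $D(0)=0$ give

$$D(a+h)\ge D(a)+D(h)\ge D(a)+2h^2.\tag{2}$$

**Voting.** Each of $n$ agents approves an arbitrary subset of a set $\mathcal W$ of $m$ alternatives. The *score* of an alternative is the number of agents approving it. An alternative *wins* if its score is strictly larger than all others, so a tie involving the truth counts as a failure.

## 4 Truth Tracking in the Worst Case

**Formal Probabilistic Model.** We use the model of Karge and Rudolph (2022), writing $\Delta$ for their $\Delta p$. A *setting* is a joint distribution of a true state $\omega_*\in\mathcal W$ and of indicators $X_i^\omega$, where $X_i^\omega=1$ means that agent $i$ approves $\omega$.

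**Definition 1.** *A setting is* I&R with margin $\Delta$ *if, conditionally on each value of $\omega_*$,*

- *for every $\omega$, the variables $X_1^\omega,\dots,X_n^\omega$ are independent, and*
- *for every $\omega\ne\omega_*$, we have $\frac1n\sum_i\mathbb E(X_i^{\omega_*})\ge\Delta+\frac1n\sum_i\mathbb E(X_i^\omega)$.*

*The* worst-case success probability *$P^{\mathrm{wcs}}_{m,n}$ is the minimum, over such settings and over true states, of the conditional probability that $\omega_*$ wins.*

The definition does not restrict the dependence between approvals of different alternatives. The case $\Delta=1$ is trivial, so we assume $0<\Delta<1$ throughout.

**Definition 2.** *For $p\in[\Delta,1]$, let*

$$B_n(p)=\sum_{s=0}^n\min\{b_{n,p}(s),\ (m-1)\,b_{n,p-\Delta}(s)\},\qquad H_n=\max_{\Delta\le p\le1}B_n(p).$$

*The* critical margin *is $\gamma_{m,n}=D^{-1}\big(\frac{\ln(m-1)}n\big)$.*

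Lemma 2 below reduces the maximum to $n+1$ candidate points.

**Theorem 3** (Sharp worst-case CJT)**.** *Let $m\ge2$, $n\ge1$ and $0<\Delta<1$.*

*(i) We always have $P^{\mathrm{wcs}}_{m,n}\le1-H_n$. If $H_n\le(1-\Delta)^2/4$, then*

$$P^{\mathrm{wcs}}_{m,n}=1-H_n.$$

*Under the weaker condition $H_n\le\frac14$, we have $P^{\mathrm{wcs}}_{m,n}\ge1+\ln(1-H_n)$.*

*(ii) For fixed $m$ and $\Delta$, as $n\to\infty$,*

$$1-P^{\mathrm{wcs}}_{m,n}\sim\frac1\Delta\sqrt{\frac{2(m-1)}{\pi n}}\,(1-\Delta^2)^{n/2}.$$

*(iii) Let $m=m_n$ and $\Delta=\Delta_n$ vary, with $\sup_n\Delta_n<1$. Then*

$$P^{\mathrm{wcs}}_{m_n,n}\to1\quad\Longleftrightarrow\quad\sqrt n\,(\Delta_n-\gamma_{m_n,n})\to+\infty.$$

*(iv) For fixed $m$ and $\Delta$, we have $P^{\mathrm{wcs}}_{m,n}\le P^{\mathrm{wcs}}_{m,n+1}$. The inequality is strict if $H_n\le(1-\Delta)^2/4$.*

By the first claim of (i), the exact formula applies whenever $P^{\mathrm{wcs}}_{m,n}\ge1-(1-\Delta)^2/4$.

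For $m=2$, the condition in (iii) is the familiar $\sqrt n\,\Delta_n\to\infty$. For fixed $\Delta$ and $m_n-1=\lceil e^{cn}\rceil$ with $c>0$, it holds exactly when $c<D(\Delta)$. As $D(\Delta)\ge2\Delta^2$, this range is at least four times as long as the range $c<\Delta^2/2$ covered by (1).

## 5 Proof of the Exact and Asymptotic Results

Fix the true state and put $k=m-1$, $\delta=1-\Delta$ and $F_n=1-P^{\mathrm{wcs}}_{m,n}$. Let $S$ be the score of the truth and $T_1,\dots,T_k$ the scores of its rivals. The vector $(X_1^\omega,\dots,X_n^\omega)$ is called the *column* of $\omega$. Any admissible conditional law extends to a setting by renaming alternatives. We always write $q=p-\Delta$.

**The Worst Dependence.** We first maximize the failure probability for given column laws. The next lemma combines two classical coupling bounds: one for two variables (Makarov 1981; Rüschendorf 1982) and one for maxima (Lai and Robbins 1976). We give a direct proof.

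**Lemma 1.** *Fix the law of each column and put $r(t)=\mathbb P(S\le t)+\sum_{j=1}^k\mathbb P(T_j>t)$. Over all couplings of the columns, the largest failure probability is $\min_{0\le t\le n}r(t)$.*

*Proof.* If $S>t$ and all $T_j\le t$, the truth wins. So the failure probability is at most $r(t)$.

For the converse, build a network with nodes $s$ and $(j,u)$, where $0\le s,u\le n$ and $1\le j\le k$. Join the source to $s$ with capacity $\mathbb P(S=s)$. Join $s$ to $(j,u)$ with infinite capacity if $u\ge s$. Join $(j,u)$ to the sink with capacity $\mathbb P(T_j=u)$.

Given a cut of finite capacity, let $t+1$ be the least node $s$ on the source side, with $t=n$ if there is none. The cut contains the source edges of $0,\dots,t$ and the sink edges of all $(j,u)$ with $u>t$. Its capacity is thus at least $r(t)$. Since $r(-1)=k\ge1=r(n)$, the max-flow min-cut theorem yields a flow of value at least $\min_{0\le t\le n}r(t)$.

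In the probability space $[0,1]$, choose disjoint intervals whose lengths are the flows on the edges $s\to(j,u)$. On each such interval set $S=s$ and $T_j=u$. By the capacity constraints, no value of any score has received more than its prescribed probability. Each score can therefore be extended separately to all of $[0,1]$ with its prescribed law. The vote fails on all chosen intervals. Finally, draw each column from its conditional law given its score. ∎

Consequently, $F_n$ is the maximum of $\min_tr(t)$ over all admissible approval probabilities. Raising an approval probability of a rival cannot decrease $r(t)$. For upper bounds on $F_n$ we may therefore restrict attention to *tight* settings, in which the truth has some average $p\in[\Delta,1]$ and every rival has average exactly $q$.

**Homogeneous Groups.** For a tight setting with identical agents, $r(t)$ becomes

$$R_t(p)=\mathbb P(Y_p\le t)+k\,\mathbb P(Y_q>t).$$

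For $\Delta<p<1$, consider the likelihood ratio

$$\Lambda_{n,s}(p)=\frac{b_{n,p}(s)}{b_{n,q}(s)}=\Big(1+\frac\Delta q\Big)^s\Big(1-\frac\Delta{1-q}\Big)^{n-s}.$$

It is strictly increasing in $s$ and strictly decreasing in $p$, and $\Lambda_{n,0}<1\le k$. So the minimum in Definition 2 picks its first argument up to some index and its second argument afterwards. This gives $B_n(p)=\min_{0\le t\le n}R_t(p)$, also at the endpoints by continuity. Lemma 1 now yields

$$F_n\ge H_n,$$

the first claim of (i).

**Lemma 2.** *Suppose $H_n<1$.*

*(a) There are points $\Delta=p_0<p_1<\dots<p_n=1$, with $\Lambda_{n,s}(p_s)=k$ for $0<s<n$, such that $B_n=R_t$ on $[p_t,p_{t+1}]$.*

*(b) If $n\ge2$ and $0\le t<n$, then $R_t$ attains its maximum over a closed interval only at endpoints. In particular, every maximizer of $B_n$ is one of the $p_s$.*

*Proof.* For $0<s<n$, the function $\Lambda_{n,s}$ decreases from $\infty$ to $0$. This defines $p_s$, and monotonicity in $s$ orders these points. From $B_n(1)=\min\{1,k\delta^n\}<1$ we get $\Lambda_{n,n}\ge\delta^{-n}>k$. Hence $\Lambda_{n,t}\le k\le\Lambda_{n,t+1}$ on $(p_t,p_{t+1})$ for all $0\le t<n$, which proves (a).

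Next, $R_t'(p)=n\,b_{n-1,q}(t)\,\big(k-\Lambda_{n-1,t}(p)\big)$. The last factor is strictly increasing, so the sign of $R_t'$ can change only once, from negative to positive. This proves (b). ∎

**Heterogeneous Groups.** We need two known facts about binomial laws.

**Lemma 3** (Hoeffding 1956, Theorem 4)**.** *Let $Z$ be a sum of $n$ independent Bernoulli variables with $\mathbb E(Z)=nx$, and let $t$ be an integer. If $t\le nx-1$, then $\mathbb P(Z\le t)\le\mathbb P(Y_x\le t)$. If $t\ge nx$, then $\mathbb P(Z>t)\le\mathbb P(Y_x>t)$.*

**Lemma 4** (Greenberg and Mohri 2014)**.** *If $x>1/n$, then $\mathbb P(Y_x\ge nx)>\frac14$.*

By Lemma 3, every tight setting satisfies

$$r(t)\le R_t(p)\qquad\text{whenever }nq\le t\le np-1.\tag{3}$$

The difficulty is that the best threshold need not lie in this range. Assume $H_n\le\frac14$, fix a tight setting, and choose $t$ with $p\in[p_t,p_{t+1}]$. Then $R_t(p)=B_n(p)\le\frac14$.

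If $t<nq$, then $\mathbb P(Y_q\ge nq)\le R_t(p)\le\frac14$, so Lemma 4 forces $nq\le1$. If $t>np-1$, then $\mathbb P(Y_p\le np)\le\frac14$, so Lemma 4 applied to $n-Y_p$ forces $n(1-p)\le1$. The lower and the upper condition in (3) can thus fail only in the following cases, respectively:

$$\text{(L)}\quad t=0\ \text{ and }\ nq\le1,\qquad\qquad\text{(U)}\quad t=n-1\ \text{ and }\ n(1-p)\le1.$$

Put $\psi(x)=-\ln(1-x)\ge x$, $u=\mathbb P(Y_p\le t)$ and $v=\mathbb P(Y_q>t)$. In case (U), a union bound gives $\mathbb P(S\le t)\le n(1-p)\le-n\ln p=\psi(u)$. In case (L), it gives $\mathbb P(T_j>t)\le nq\le-n\ln(1-q)=\psi(v)$. Outside the respective case, Lemma 3 gives the same bounds. Since $\psi$ is superadditive,

$$r(t)\le\psi(u)+k\psi(v)\le\psi(u+kv)\le\psi(H_n).$$

This is the last claim of (i).

**The Exact Value.** To remove the loss in cases (L) and (U), we move the threshold by one. The next lemma shows that this is affordable.

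**Lemma 5.** *If $H_n\le\delta^2/4$, then $n\Delta>2$ and $k\,\mathbb P(Y_\delta\ge n-1)\le H_n$.*

*Proof.* Let $\hat p=(1+\Delta)/2$ and $\hat q=1-\hat p$. By the Cauchy–Schwarz inequality, as in Le Cam's testing bound,

$$(1-\Delta^2)^n=\Big(\sum_s\sqrt{b_{n,\hat p}(s)\,b_{n,\hat q}(s)}\Big)^2\le2\sum_s\min\{b_{n,\hat p}(s),b_{n,\hat q}(s)\}\le2H_n\le\frac{\delta^2}2.$$

Bernoulli's inequality gives $(1-\Delta^2)^{2/\Delta}\ge\delta^2$. Hence $n>2/\Delta$, and in particular $n\ge3$.

Now take $p=1-\delta/n$, so that $q=\delta(1-1/n)$. We can generate $Y_{\delta/n}$ by keeping each success of $Y_{1/n}$ with probability $\delta$. Therefore

$$\mathbb P(Y_p\le n-2)=\mathbb P(Y_{\delta/n}\ge2)\ge\delta^2\,\mathbb P(Y_{1/n}\ge2)\ge\delta^2/4,$$

where the last step lets $x\downarrow1/n$ in Lemma 4. As $q>0$ and $R_n=1$, we get $R_t(p)>\delta^2/4\ge H_n$ for all $t\ge n-2$. So $\min_tR_t(p)$ is attained at some $t\le n-3$, and

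$$H_n\ge k\,\mathbb P(Y_{\delta(1-1/n)}\ge n-2).$$

It remains to use the inequality

$$\mathbb P(Y_{\delta(1-1/n)}\ge n-2)\ge\mathbb P(Y_\delta\ge n-1)\qquad(n\Delta>2),\tag{4}$$

which is proved in the appendix. ∎

Assume $H_n\le\delta^2/4$, and return to the tight setting and the index $t$ chosen above. If neither (L) nor (U) holds, then (3) gives $r(t)\le H_n$.

In case (L), we have $p\in[p_0,p_1]$. Also $nq\le1\le np-1$, because $np\ge n\Delta>2$. By (3) and Lemmas 2 and 5,

$$r(1)\le R_1(p)\le\max\{R_1(\Delta),R_1(p_1)\}=\max\{\mathbb P(Y_\delta\ge n-1),\,B_n(p_1)\}\le H_n.$$

In case (U), we have $p\in[p_{n-1},1]$ and $nq\le n\delta<n-2\le np-1$. In the same way,

$$r(n-2)\le\max\{R_{n-2}(p_{n-1}),R_{n-2}(1)\}=\max\{B_n(p_{n-1}),\,k\,\mathbb P(Y_\delta\ge n-1)\}\le H_n.$$

Thus $F_n\le H_n$, which completes the proof of (i).

The exact formula does need some hypothesis. Take $m=4$, $n=5$ and $\Delta=\frac15$. Let four agents always approve the truth and the fifth never, and let every agent approve each rival with probability $\frac35$. Then $r(t)\ge1$ for $t\ge4$, and $r(t)\ge3\,\mathbb P(Y_{3/5}\ge4)=1.01088$ for $t\le3$. So $F_n=1$. However, $k\delta^n=0.98304<1$ implies $kq^n<p^n$ for all $p$, and hence $H_n<1$.

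**The Rate of Convergence.** Fix $m$ and $\Delta$, and define

$$\beta(p)=\sqrt{pq}+\sqrt{(1-p)(1-q)},\qquad\theta(p)=\frac{\sqrt{pq}}{\beta(p)},\qquad\rho(p)=\sqrt{\frac{q(1-p)}{p(1-q)}}.$$

By Cauchy–Schwarz, $\beta(p)^2\le(p+1-q)(q+1-p)=1-\Delta^2$, with equality only at $\hat p$. Moreover, $\sqrt{b_{n,p}(s)b_{n,q}(s)}=\beta^nb_{n,\theta}(s)$. Bounding each minimum by the geometric mean gives

$$B_n(p)\le\sqrt k\,\beta(p)^n.\tag{5}$$

So $H_n\to0$, and $F_n=H_n$ for large $n$. At $p=p_s$ with $0<s<n$, we have $\Lambda_{n,s+i}=k\rho^{-2i}$, and hence

$$B_n(p_s)=\sqrt k\,\beta^n\sum_{i=-s}^{n-s}b_{n,\theta}(s+i)\,\rho^{|i|}.\tag{6}$$

Note that $\theta(\hat p)=\frac12$ and $\rho(\hat p)=\frac{1-\Delta}{1+\Delta}$, so that $\sum_{i\in\mathbb Z}\rho(\hat p)^{|i|}=1/\Delta$.

For the lower bound, take $s=\lfloor n/2\rfloor$. The function $\frac1n\ln\Lambda_{n,s}$ is $O(1/n)$ at both $\hat p$ and $p_s$. Its derivative is

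$$-\frac sn\,\frac\Delta{pq}-\frac{n-s}n\,\frac\Delta{(1-p)(1-q)}\le-\Delta.$$

Thus $p_s=\hat p+O(1/n)$. Since $\beta'(\hat p)=0$, we obtain $\beta(p_s)^n\sim(1-\Delta^2)^{n/2}$. Since $\theta(p_s)=\frac12+O(1/n)$, Stirling's formula gives $b_{n,\theta}(s+i)\sim\sqrt{2/(\pi n)}$ for each fixed $i$. Fatou's lemma applied to (6) yields

$$H_n\ge(1-o(1))\,\frac1\Delta\sqrt{\frac{2k}{\pi n}}\,(1-\Delta^2)^{n/2}.$$

For the upper bound, this estimate and (5) force the maximizers of $B_n$ to converge to $\hat p$. By Lemma 2, they are eventually points $p_s$ with $0<s<n$. At these points $\theta\to\frac12$, so the local limit theorem gives $\max_jb_{n,\theta}(j)\sim\sqrt{2/(\pi n)}$. Also $\sum_{i\in\mathbb Z}\rho^{|i|}\to1/\Delta$. Now (6) gives the matching upper bound, which proves (ii).

**Varying Parameters.** For (iii) we use the following tail bounds.

**Lemma 6** (Hoeffding 1963)**.** *Let $Z$ be a sum of $n$ independent Bernoulli variables with $\mathbb E(Z)=nx$. For real $c$, for $h>0$, and for $x<x'\le1$,*

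$$\mathbb E(e^{cZ})\le(1-x+xe^c)^n\le e^{cnx+c^2n/8},$$

$$\mathbb P(Z\le n(x-h))\le e^{-2nh^2},\qquad\mathbb P(Z\ge nx')\le e^{-n\mathrm{KL}(x'\|x)}.$$

Write $\gamma=\gamma_{m,n}$. Suppose that $\Delta>\gamma$, and put $h=(\Delta-\gamma)/2$. In a tight setting, $p-h=q+\gamma+h$. Failure therefore implies $S\le n(p-h)$ or $T_j\ge n(q+\gamma+h)$ for some $j$. Lemma 6, inequality (2) and the identity $nD(\gamma)=\ln k$ give

$$F_n\le e^{-2nh^2}+ke^{-nD(\gamma+h)}\le2e^{-n(\Delta-\gamma)^2/2}.$$

This proves sufficiency.

For necessity, suppose that $\sqrt n(\Delta-\gamma)\le C$ along a subsequence, where $C\ge0$. Put $a=\min\{\Delta,\gamma\}$. Choose $y$ and $x=y+a$ with $\mathrm{KL}(x\|y)=D(a)$, taking $x=y=\frac12$ if $a=0$. The appendix shows that $y>0$ and $\frac12\le x\le x_0$, where $x_0<1$ depends only on $\sup_n\Delta_n$.

Let all $mn$ approvals be independent, with probability $y$ for each rival and $p=y+\Delta$ for the truth. Then $x\le p\le x+C/\sqrt n$, so $p$ is bounded away from 1 for large $n$. The function $\ln\big(b_{n,x}(s)/b_{n,y}(s)\big)$ is affine and nondecreasing in $s$, and its value at $s=nx$ is $nD(a)\le\ln k$. Hence $k\,b_{n,y}(s)\ge b_{n,x}(s)$ for $s\le nx$.

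Put $\tau=nx-\sqrt n$. Both $x$ and $p$ stay in a compact subset of $(0,1)$. By the Berry–Esseen theorem, there is thus a constant $c>0$ such that, for large $n$ in the subsequence,

$$k\,\mathbb P(T_j\ge\tau)\ge\mathbb P(\tau\le Y_x\le nx)\ge c,\qquad\mathbb P(S\le\tau)\ge\mathbb P\big(Y_p\le np-(C+1)\sqrt n\big)\ge c.$$

By independence, $F_n\ge c\,(1-(1-c/k)^k)\ge c\,(1-e^{-c})$. This proves (iii). The argument shows that the condition is necessary even for homogeneous groups whose approvals are all mutually independent.

## 6 The Required Number of Agents

For $0<\varepsilon<1$, let $N$ be the least number such that $F_n\le\varepsilon$ for all $n\ge N$. Parts (i) and (iv) of Theorem 3, the latter proved in Section 7, give

$$N=\min\{n:H_n\le\varepsilon\}\qquad\text{whenever }\varepsilon\le(1-\Delta)^2/4.$$

We complement this with a bound that holds for every $\varepsilon$.

**A Closed-Form Bound.** We adapt Chernoff's (1952) method. Let $0<\alpha<1$ and $w>0$. If some $T_j\ge S$, then

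$$\big(e^{-\alpha wS}\big)^{1-\alpha}\Big(\sum_je^{(1-\alpha)wT_j}\Big)^\alpha\ge1.$$

By Hölder's inequality, the failure probability is therefore at most

$$\big(\mathbb E\,e^{-\alpha wS}\big)^{1-\alpha}\Big(\sum_j\mathbb E\,e^{(1-\alpha)wT_j}\Big)^\alpha.\tag{7}$$

Consider a tight setting. First take $\alpha=\frac12$ and $e^{w/2}=\xi=\frac{1+\Delta}{1-\Delta}$. By Lemma 6, the square of (7) is at most

$$k\,\Big[\frac{(p+(1-p)\xi)\,(1-q+q\xi)}\xi\Big]^n.$$

The two factors in the numerator sum to $2(1+\Delta)$, so their product is at most $(1+\Delta)^2$. Hence

$$F_n\le\sqrt k\,(1-\Delta^2)^{n/2}.\tag{8}$$

Next take $w=4\Delta$ and put $A=2n\Delta^2$. By Lemma 6, (7) is at most $k^\alpha e^{-A\alpha(1-\alpha)}$. If $A>\ln k$, the choice $\alpha=(A-\ln k)/(2A)$ gives

$$F_n\le\exp\Big(-\frac{(A-\ln k)^2}{4A}\Big).\tag{9}$$

Solving (8) and (9) for $n$ proves the following.

**Theorem 4.** *In every I&R setting with margin $0<\Delta<1$, approval voting fails with probability at most $\varepsilon$ if*

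$$n\ge\min\left\{\frac{\Big(\sqrt{\ln\frac1\varepsilon}+\sqrt{\ln\frac{m-1}\varepsilon}\Big)^2}{2\Delta^2},\ \ \frac{\ln\frac{m-1}{\varepsilon^2}}{-\ln(1-\Delta^2)}\right\}.$$

The second term is always smaller than $2\Delta^{-2}\ln(k/\varepsilon)$, the number required by (1), which is in turn smaller than the first term of Theorem 2. The second term of Theorem 2 is covered as well. Indeed, if $y=\Delta^{-2}-1$ and $n\ge1+yQ$ is an integer, then

$$(1-\Delta^2)^{-n}=(1+1/y)^n\ge\binom n2y^{-2}\ge Q^2/2>k/\varepsilon^2.$$

**Tightness.** By Theorem 3(ii), the second term of Theorem 4 is asymptotic to $N$ as $\varepsilon\to0$ with $m$ and $\Delta$ fixed.

For the first term, fix $k$ and $\varepsilon<\frac12$, and write $z_u=\Phi^{-1}(1-u)$. Choose $0<a<z_\varepsilon$ and $0<a'<z_{\varepsilon/k}$. Put $n=\lfloor(a+a')^2/(4\Delta^2)\rfloor$ and $t=\lfloor n\hat p-a\sqrt n/2\rfloor$. Distinguishing thresholds at least $t$ from those below $t$ gives

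$$F_n\ge B_n(\hat p)\ge\min\{\mathbb P(Y_{\hat p}\le t),\ k\,\mathbb P(Y_{\hat q}\ge t)\}.$$

As $\Delta\to0$, the right side tends to $\min\{\Phi(-a),k\Phi(-a')\}>\varepsilon$. Hence $\liminf_{\Delta\to0}4\Delta^2N\ge(z_\varepsilon+z_{\varepsilon/k})^2$. Now $z_u=\sqrt{2\ln(1/u)}+O(1)$ uniformly for $u\le\frac12$. So the ratio of the first term to $N$ approaches 1 when first $\Delta\to0$ and then $k/\varepsilon\to\infty$.

**Other Aggregation Rules.** A *rule* maps the ballots, possibly at random, to an alternative or to "undecided". It *fails* unless it outputs $\omega_*$. A deterministic rule is *neutral* if renaming the alternatives renames its output accordingly. Approval voting is such a rule.

**Theorem 5.** *There is an I&R setting in which every rule fails with probability at least $H_n/2$, and every deterministic neutral rule fails with probability at least $H_n$. Hence, if $H_n\le(1-\Delta)^2/4$, approval voting has the least worst-case error among deterministic neutral rules, and at most twice the worst-case error of any rule.*

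*Proof.* Let $p$ maximize $B_n$, and let $\mu_x$ be the law of $n$ independent Bernoulli variables with parameter $x$. We construct columns $0,\dots,k$, where column 0 has law $\mu_p$ and the others have law $\mu_q$.

For $v\in\{0,1\}^n$ and $1\le j\le k$, choose disjoint intervals $I_{v,j}\subseteq[0,1]$ of length $\min\{\mu_p(v)/k,\mu_q(v)\}$. Their total length is $H_n$. On $I_{v,j}$, let columns 0 and $j$ both equal $v$. Extend each column to $[0,1]$ as in Lemma 1. Assign the columns to the alternatives by an independent uniformly random bijection, and let the truth be the alternative that receives column 0. This setting is I&R.

On $I_{v,j}$, exchanging the positions of columns 0 and $j$ changes the truth but not the ballots. So any rule succeeds there with conditional probability at most $\frac12$. A deterministic neutral rule cannot output either of two alternatives with identical columns. ∎

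## 7 Recovery of the Non-Asymptotic Statement

Karge and Rudolph (2022, Theorem 7) showed that a particular large group can be worse than a particular smaller one with the same margin. This leaves open how the worst groups of the two sizes compare.

Passing to a random subcommittee, as in Berend and Sapir (2005), does not directly settle the question, because it can destroy independence. We show that each resulting *score* can nevertheless be reproduced by independent agents. The device is the one used in the classical proof of Newton's inequalities.

**Lemma 7.** *Take $n+1$ independent Bernoulli variables, delete one chosen independently and uniformly at random, and let $Z^-$ be the sum of the rest. Then $Z^-$ is distributed as a sum of $n$ independent Bernoulli variables with the same average parameter.*

*Proof.* Let the parameters be $x_1,\dots,x_{n+1}$ and put $f(x)=\prod_i(x-x_i)$. By Rolle's theorem, $f'$ has $n$ roots $y_1,\dots,y_n\in[0,1]$, counted with multiplicity. Thus

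$$\prod_{i=1}^n(x-y_i)=\frac{f'(x)}{n+1}=\frac1{n+1}\sum_{i=1}^{n+1}\prod_{l\ne i}(x-x_l).$$

Substitute $x=1/(1-z)$ and multiply by $(1-z)^n$. The left side becomes $\prod_i(1-y_i+y_iz)$, and the right side becomes $\mathbb E(z^{Z^-})$. So the laws agree. Comparing means gives $\frac1n\sum_iy_i=\frac1{n+1}\sum_ix_i$. ∎

Take a worst setting with $n+1$ agents, so that $\min_{0\le t\le n+1}r(t)=F_{n+1}$. Apply Lemma 7 to each column separately. This gives approval probabilities for $n$ agents with the same averages, and hence the same margin. Let $r^-$ be their function from Lemma 1.

For any original score $Z$, for $0\le t\le n$ and with $\lambda=\frac{t+1}{n+1}$, we have

$$\mathbb P(Z^-\le t)=\mathbb P(Z\le t)+\lambda\,\mathbb P(Z=t+1)=(1-\lambda)\,\mathbb P(Z\le t)+\lambda\,\mathbb P(Z\le t+1).$$

The weight $\lambda$ is the same for all columns. Therefore

$$r^-(t)=(1-\lambda)\,r(t)+\lambda\,r(t+1).\tag{10}$$

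Lemma 1 now gives $F_n\ge\min_tr^-(t)\ge F_{n+1}$.

For strictness, let $H_n\le\delta^2/4$, so that $n\ge3$. Then $H_{n+1}\le F_{n+1}\le F_n=H_n$, so part (i) gives $F_{n+1}=H_{n+1}$. Applied to binomial scores, (10) shows that $B_{n+1}\le B_n$ pointwise. If $H_{n+1}=H_n$, some $p$ therefore maximizes both functions, with equal values.

This $p$ is not an endpoint, because $B_n(\Delta)=\delta^n$ and $B_n(1)=k\delta^n$ both decrease strictly from $n$ to $n+1$. By Lemma 2, $\Lambda_{n,s}(p)=k=\Lambda_{n+1,s'}(p)$ for some integers $s$ and $s'$. But $\Lambda_{n+1,s}<\Lambda_{n,s}<\Lambda_{n+1,s+1}$, which would force $s<s'<s+1$. This contradiction proves (iv) and completes the proof of Theorem 3.

## 8 Conclusion and Future Work

Under the I&R assumptions, the worst-case success probability of approval voting is monotone in the number of agents. Once it reaches $1-(1-\Delta)^2/4$, it is attained by a homogeneous group and equals an explicit binomial expression. We also found its precise rate of convergence and, for margins bounded away from 1, the exact condition for convergence under varying parameters.

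Two questions remain. The first is to find an explicit formula below that level, where heterogeneous groups can be strictly worse than homogeneous ones. The second concerns narrower classes of settings, such as plurality voting or mutually independent whole ballots. Our guarantees apply to them, but we have not determined their exact worst cases, and our monotonicity proof does not cover them.

## Appendix

**Proof of Inequality (4).** Generate $Y_{\delta(1-1/n)}$ by deleting each success of $Y_\delta$ independently with probability $1/n$. For $i=0,1,2$, let $a_i=\mathbb P(Y_\delta=n-i)$, and let $c_i$ be the probability that at most $2-i$ of $n-i$ successes are deleted. We must show that $c_0a_0+c_1a_1+c_2a_2\ge a_0+a_1$.

Since $n\Delta>2$, we have $a_1/a_0=n\Delta/\delta\ge1$ and $a_2/a_1=(n-1)\Delta/(2\delta)\ge1$. With $y=1-1/n$,

$$c_0=y^n+\tfrac32y^{n-1},\qquad c_1=2y^{n-1},\qquad c_2=y^{n-2}.$$

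As $y^{n-1}>1/e$, these sum to $y^{n-1}(y+y^{-1}+\frac72)>\frac{11}{2e}>2$. Therefore

$$c_2a_2\ge\big((1-c_0)+(1-c_1)\big)\,a_2\ge(1-c_0)a_0+(1-c_1)a_1,$$

as required.

**Location of the Minimizer in $D(a)$.** Let $0<a\le\Delta_0<1$. Write $x=y+a$ and

$$g(y)=\mathrm{KL}(y+a\|y)=\int_0^a\frac{a-u}{(y+u)(1-y-u)}\,du.$$

We have $g(0)=\infty$. The integral shows that $g$ is strictly decreasing while $x\le\frac12$ and strictly increasing while $y\ge\frac12$. So a minimizer satisfies $0<y\le\frac12\le x$. Moreover,

$$g'(y)=\ln\frac{x(1-y)}{y(1-x)}-\frac a{y(1-y)}$$

tends to $+\infty$ as $x\to1$. The minimizer is thus interior, and $g'(y)=0$ gives $\ln\frac x{1-x}\le\frac2y$. If $y\ge(1-\Delta_0)/2$, then $\ln\frac x{1-x}\le\frac4{1-\Delta_0}$. Otherwise, $x\le(1+\Delta_0)/2$. In both cases $x\le x_0$ for some $x_0<1$ depending only on $\Delta_0$.

## References

Berend, D., and Paroush, J. 1998. When is Condorcet's Jury Theorem valid? *Social Choice and Welfare* 15:481–488.

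Berend, D., and Sapir, L. 2005. Monotonicity in Condorcet Jury Theorem. *Social Choice and Welfare* 24:83–92.

Boland, P. J. 1989. Majority systems and the Condorcet jury theorem. *The Statistician* 38:181–189.

Chernoff, H. 1952. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics* 23:493–507.

Condorcet, Marquis de. 1785. *Essai sur l'application de l'analyse à la probabilité des décisions rendues à la pluralité des voix*. Paris.

Everaere, P.; Konieczny, S.; and Marquis, P. 2010. The epistemic view of belief merging: Can we track the truth? In *Proc. ECAI 2010*, 621–626.

Fedotov, A. A.; Harremoës, P.; and Topsøe, F. 2003. Refinements of Pinsker's inequality. *IEEE Transactions on Information Theory* 49:1491–1498.

Greenberg, S., and Mohri, M. 2014. Tight lower bound on the probability of a binomial exceeding its expectation. *Statistics & Probability Letters* 86:91–98.

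Hoeffding, W. 1956. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics* 27:713–721.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30.

Karge, J. 2026a. Bridging dependence: From opinion leader influence to standard correlation measures. arXiv:2609.00010.

Karge, J. 2026b. Learning when to abstain: Jury theorems for epistemic filtering. arXiv:2602.22413.

Karge, J.; Burkhardt, J.-M.; Rudolph, S.; and Rusovac, D. 2024. To lead or to be led: A generalized Condorcet jury theorem under dependence. In *Proc. AAMAS 2024*.

Karge, J., and Rudolph, S. 2022. The more the worst-case-merrier: A generalized Condorcet jury theorem for belief fusion. In *Proc. KR 2022*, 205–214.

Lai, T. L., and Robbins, H. 1976. Maximally dependent random variables. *Proceedings of the National Academy of Sciences* 73:286–288.

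List, C., and Goodin, R. E. 2001. Epistemic democracy: Generalizing the Condorcet jury theorem. *Journal of Political Philosophy* 9:277–306.

Makarov, G. D. 1981. Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory of Probability and Its Applications* 26:803–806.

Owen, G.; Grofman, B.; and Feld, S. L. 1989. Proving a distribution-free generalization of the Condorcet Jury Theorem. *Mathematical Social Sciences* 17:1–16.

Rüschendorf, L. 1982. Random variables with maximum sums. *Advances in Applied Probability* 14:623–632.
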